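# Optimal Weights for Resilient State Estimation of Generic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the batch state estimator that penalizes the dynamic residuals quadratically and the measurement residuals in the $\ell_1$ norm. We ask how many outliers it tolerates when every sensor reading is weighted in the best possible way. For almost every dynamic matrix and every set of scalar sensors that makes the system observable, the answer over a horizon $T$ is $\kappa T+o(T)$. Here $\kappa$ is the minimum, over sets of modes, of the number of sensors that see the set divided by the cost of the set. A real pole costs 2 and a complex pair costs 3. Piecewise geometric weights attain this rate, and no sum of convex coercive penalties on the individual readings exceeds it.

The theorem extends to all observable single-output systems with invertible diagonalizable dynamics. It also extends to vector sensors with matrix weights when the poles are real, nonzero and of distinct moduli. For scalar sensors that each see every mode, we further determine the effect of a bound $\Omega$ on the ratio between weights. A stable single-output system with $n$ real nonzero poles of distinct moduli then tolerates at best
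$$\min\left\{\frac{T}{2n},\ \frac{\log\Omega}{2\log(1/|\det A|)}\right\}$$
outliers, up to an additive constant that depends only on the system.

## I. Introduction

We consider the estimation of the state of a linear system from measurements of which a few, at unknown places, are arbitrarily wrong. Such outliers arise from sensor faults and from attacks on a communication network. An estimator is resilient if its error stays bounded however large the outliers are.

Kircher, Bako, Blanco and Benallouch [1] studied the resilience of an estimator with a quadratic process penalty and an $\ell_1$ measurement penalty, closely related to the smoother of [3]. They remarked that the terms of the cost could be given time-dependent weights, and their framework [2] allows such weights together with more general penalties. This leaves a design question which does not seem to have been addressed: *how much resilience can the best weights provide?* The difference can be large. For the system simulated in [1], one outlier at time zero defeats the unweighted estimator, whereas suitable weights tolerate about a quarter of the record.

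For given weights, the breakdown of $\ell_1$ regression is governed by a null space condition [4], [5]. Related criteria exist for secure state estimation [6] and for other losses [7], [8]. Less is known about the choice of weights. Giloni, Sengupta and Simonoff [9] optimize them numerically for a given regression matrix, and Zheng and Anubi [10] derive them from prior information on the attacked sensors. The best general guarantee that we know follows from Forster's theorem [11], which was combined with $\ell_1$ regression in [12]. It rescales $N$ regressors in general position in $\mathbb R^n$ so that any number of outliers below $N/(2n)$ is corrected. That argument gives no upper bound and does not use the dynamics.

The contribution of this paper is the exact growth rate of the optimal number of outliers, under an assumption on the modes (Assumption 1) that covers the three classes of systems in the abstract. Theorem 1 expresses the rate through the poles and the ranks of the sensors on invariant subspaces. Its upper bound holds for all convex coercive penalties applied reading by reading. For a generic single-output system with $n_r$ real poles and $n_c$ complex pairs, the rate is $1/(2n_r+3n_c)$. The rate $1/(2n)$ is therefore optimal when all poles are real, and is exceeded as soon as one pair is complex. Theorem 2 gives the trade-off between resilience and the range of the weights, for scalar sensors that each see every mode.

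The mechanism is time sharing. Modes with different moduli separate exponentially, so a scalar reading can protect essentially one of them, and the weights decide which one.

**Outline.** Section II states the problem. Section III-A collects the tools, Section III-B proves the main result, and Section III-C treats weights of limited range. Section IV gives examples and Section V concludes.

**Notations.** The cardinality of a finite set $S$ is $|S|$, and an unspecified norm is Euclidean. The letter $K$ denotes positive constants that depend only on the system matrices and may change from line to line. They never depend on the horizon, the weights or the noise.

## II. The Estimation Problem

Consider a system with $q$ sensors,
$$
x_{t+1}=Ax_t+w_t,\qquad y_{it}=C_ix_t+f_{it}, \tag{1}
$$
where $x_t\in\mathbb R^n$, $C_i\in\mathbb R^{p_i\times n}$, $i\in\{1,\dots,q\}$ and $t\in\{0,\dots,T-1\}$. A pair $(i,t)$ is called a *reading*. Let $C$ be the matrix obtained by stacking the $C_i$. We assume that $(A,C)$ is observable, that $T\ge n$ and that $A$ is invertible. The last assumption is necessary for tolerating a growing number of outliers, since a vector of $\ker A$ affects only the readings at time zero.

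The estimator returns the set $\Psi(Y)$ of minimizers of
$$
F(Z)=\lambda\sum_{t=0}^{T-2}\|W_t(z_{t+1}-Az_t)\|^2+\sum_{i,t}\psi_{it}(y_{it}-C_iz_t). \tag{2}
$$
Here $\lambda>0$, the $W_t$ are nonsingular, and each $\psi_{it}:\mathbb R^{p_i}\to\mathbb R$ is convex and coercive. All of them are fixed before the data are seen. By observability $F$ is coercive, so $\Psi(Y)$ is nonempty. The *weighted $\ell_1$ estimator* is the case $\psi_{it}(e)=\|V_{it}e\|_1$ with $V_{it}$ square and nonsingular.

**Definition 1.** The estimator *tolerates $r$ outliers* if, for every $\varepsilon\ge0$, the error $\hat X-X$ is bounded uniformly over all $x_0$, all $\hat X\in\Psi(Y)$ and all noises such that $\|w_t\|\le\varepsilon$ for all $t$ and $\|f_{it}\|\le\varepsilon$ for all but at most $r$ readings.

With scalar sensors, outliers are counted entry by entry as in [1], and the weights form a diagonal matrix at each time. With $q=1$, outliers are counted by time instants as in [2], and the weight matrix is arbitrary. We do not consider weights that mix different readings.

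**Problem.** Let $r_1(T)$ be the largest number of outliers tolerated by some weighted $\ell_1$ estimator. Let $r_{\rm cvx}(T)\ge r_1(T)$ be the largest number tolerated by some estimator of the form (2). We want to determine both numbers and to find weights that attain them.

## III. Optimally Weighted Estimator

Suppose that $A$ is diagonalizable over $\mathbb C$, and let $0<\rho_1<\dots<\rho_k$ be the distinct moduli of its eigenvalues. *Mode $j$* is the real invariant subspace $\mathcal E_j$ associated with all eigenvalues of modulus $\rho_j$. Put $U_j=A|_{\mathcal E_j}/\rho_j$. The closure $G_j$ of $\{U_j^t:t\in\mathbb Z\}$ is a compact abelian group of matrices. Integrals over $G_j$ refer to its Haar probability measure.

**Assumption 1.** The matrix $A$ is diagonalizable over $\mathbb C$. Moreover, there are linear forms $\ell_j$ on $\mathcal E_j$, vectors $d_{ij}\in\mathbb R^{p_i}$ (possibly zero) and elements $h_{ij}\in G_j$ such that
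$$
C_i\xi=\ell_j(h_{ij}\xi)\,d_{ij}\qquad\text{for all }i,j\text{ and }\xi\in\mathcal E_j. \tag{3}
$$

Thus all sensors see the same scalar signal of a given mode, up to a gain and a phase. The assumption holds in each of the following cases.

* **(G)** The sensors are scalar and $A$ is *generic*. By this we mean that its eigenvalues are nonzero and simple, that only conjugate ones share a modulus, and that nonreal ones have arguments outside $\pi\mathbb Q$. Each mode is then a line, or a plane on which $G_j$ is the full rotation group in suitable coordinates. Nongeneric matrices lie in countably many proper algebraic sets, so almost every $A$ is generic.
* **(S)** There is a single scalar sensor and $A$ is diagonalizable.
* **(R)** The sensors are arbitrary and $A$ has $n$ real eigenvalues of distinct moduli.

Assumption 1 is in force throughout this section.

### A. Preliminaries

The resilience index of [1] cannot be used for our question. For a single output it equals 1 whatever the weights, as one sees by letting a trajectory with one nonzero column tend to zero. We use a null space criterion instead. Given norms $\nu_{it}$ on the ranges of the $C_i$ and a set $S$ of readings, define the *margin*
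$$
M(x,S)=\sum_{(i,t)\notin S}\nu_{it}(C_iA^tx)-\sum_{(i,t)\in S}\nu_{it}(C_iA^tx).
$$

**Lemma 1.**

(a) *If $\psi_{it}=\nu_{it}$ are norms and $M(x,S)>0$ for all $x\ne0$ and $|S|\le r$, then the estimator tolerates $r$ outliers.*

(b) *If an estimator (2) tolerates $r\ge1$ outliers, then there are norms $\nu_{it}$ such that, for all $x\neq0$, $M(x,S)\ge0$ when $|S|\le r$ and $M(x,S)>0$ when $|S|\le r-1$. If the $\psi_{it}$ are norms, one can take $\nu_{it}=\psi_{it}$.*

This adapts the criteria of [4]–[8] to (2). A proof is given in the Appendix.

We next measure how many readings one mode needs per outlier. For $\xi\in\mathcal E_j$ put
$$
\varphi_\xi(g)=|\ell_j(g\xi)|,\qquad \|\xi\|_{(j)}=\int\varphi_\xi .
$$
By observability, $\|\cdot\|_{(j)}$ is a norm.

**Definition 2 (Cost of a mode).** Let $\beta_j$ be the minimum of $\int\sigma$ over all measurable $\sigma:G_j\to[0,1]$ and all $\xi$ with $\|\xi\|_{(j)}=1$ and $\int\sigma\varphi_\xi\ge1/2$. The *cost* of mode $j$ is $\gamma_j=1/\beta_j$.

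The minimum exists by compactness in $\xi$ and weak-$*$ compactness in $\sigma$, and $0<\beta_j\le1/2$. The number $\beta_j$ is a fractional version of the small-support constant of $L^1$ approximation studied in [13], [14]. Two values are elementary.

* If $\mathcal E_j$ is a line, then $\varphi_\xi$ is constant and $\gamma_j=2$.
* For a complex pair in case (G), $\varphi_\xi$ is a multiple of a translate of $|\cos\theta|$. The smallest subset of $[-\pi/2,\pi/2]$ carrying half the integral of $|\cos\theta|$ is $[-\pi/6,\pi/6]$. Hence $\gamma_j=3$.

For $\|\xi\|_{(j)}=1$, choose a level $\tau_\xi$ and a function $\sigma_\xi:G_j\to[0,1]$ with $\int\sigma_\xi\varphi_\xi=1/2$, such that $\sigma_\xi$ is 1 where $\varphi_\xi>\tau_\xi$, is 0 where $\varphi_\xi<\tau_\xi$, and is constant where $\varphi_\xi=\tau_\xi$. Put
$$
\Lambda_\xi=\min(\varphi_\xi,\,2\tau_\xi-\varphi_\xi)=\varphi_\xi-2\sigma_\xi(\varphi_\xi-\tau_\xi).
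$$
Then
$$
\tfrac12=\int(1-\sigma_\xi)\varphi_\xi\le\tau_\xi\le K,
\qquad
\int\Lambda_\xi=2\tau_\xi\int\sigma_\xi\ge2\tau_\xi\beta_j. \tag{4}
$$
Every $\sigma$ with values in $[0,1]$ satisfies $(\sigma_\xi-\sigma)(\varphi_\xi-\tau_\xi)\ge0$. Integrating shows that $\sigma_\xi$ is optimal in Definition 2 for the given $\xi$. We can therefore fix a unit vector $\xi_j^*$ such that $\varphi_j^*=\varphi_{\xi_j^*}$ and $\sigma_j^*=\sigma_{\xi_j^*}$ satisfy
$$
\int\varphi_j^*=1,\qquad\int\sigma_j^*\varphi_j^*=\tfrac12,\qquad\int\sigma_j^*=\beta_j. \tag{5}
$$

All error terms will be expressed through
$$
\Delta(L)=1+\sup\Big|\sum_{t\in I}\phi(U_j^tg)-|I|\int\phi\Big|,\qquad L\ge0.
$$
The supremum is over all $j$, all $g\in G_j$, all integer intervals $I$ with $|I|\le L$, and all $\phi$ equal to $\sigma_j^*$ or to some $\Lambda_\xi$ with $\|\xi\|_{(j)}=1$. Splitting intervals shows that $\Delta(cL+c)/\Delta(L)$ is bounded for each fixed $c>0$. We use this fact without further mention.

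**Lemma 2.** *One has $\Delta(L)=o(L)$ as $L\to\infty$. If all eigenvalues of $A$ have arguments in $\pi\mathbb Q$, in particular if they are real, then $\Delta$ is bounded.*

*Proof.* Translation by a topological generator of a compact abelian group is uniquely ergodic, so the time averages of a continuous function converge uniformly to its Haar integral [15, Ch. 6]. This convergence is uniform over the $\Lambda_\xi$, which form a relatively compact family of continuous functions.

By approximation from above and below, it also holds for bounded functions that are continuous almost everywhere. The function $\sigma_j^*$ is of this kind. Indeed, $(\varphi_j^*)^2$ is real analytic on each of the finitely many components of the Lie group $G_j$, so on each component it is constant or has null level sets.

If the arguments are in $\pi\mathbb Q$, each $G_j$ is a finite cyclic group, and complete periods contribute no error. ∎

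The following construction distributes the readings among the modes.

**Definition 3 (Schedule).** A *schedule* on a nonempty set $J$ of modes is a family $b_j(t)=\alpha_j\rho_j^t$, $j\in J$, with $\alpha_j>0$. At time $t$, order $J$ by decreasing $b_j(t)$, breaking ties by index. Mode $j$ is *active* at $(i,t)$ if $d_{ij}$ is not in the span of the vectors $d_{il}$ of the modes that precede it. The set of readings at which $j$ is active is denoted $\mathcal A_j$.

Two of the functions $b_j$ cross at most once. Hence $\mathcal A_j$ is a disjoint union of at most $K$ time intervals, each on one sensor.

If $l\in J$ is inactive at $(i,t)$, then $d_{il}$ is a combination of the active vectors that precede it. Therefore
$$
b_l(t)d_{il}=\sum_{j\text{ active}}\theta_{jl}\,b_j(t)d_{ij}, \tag{6}
$$
where $|\theta_{jl}|\le Kb_l(t)/b_j(t)$, and $\theta_{jl}=0$ unless $b_l(t)\le b_j(t)$. Let $\eta_{it}=\sum_{j,l}|\theta_{jl}|$. Each $b_l/b_j$ is a geometric sequence with ratio different from 1, and only its terms not exceeding 1 occur. Consequently, for every schedule and every horizon,
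$$
\sum_{i,t}\eta_{it}\le K. \tag{7}
$$

For a set $J$ of modes, write $\mathcal E_J=\bigoplus_{j\in J}\mathcal E_j$ and define
$$
R(J)=\sum_{i=1}^q\dim C_i\mathcal E_J,\qquad
\gamma(J)=\sum_{j\in J}\gamma_j,\qquad
\kappa=\min_{J\ne\emptyset}\frac{R(J)}{\gamma(J)}. \tag{8}
$$
By (3), $\dim C_i\mathcal E_J$ is the rank of $(d_{ij})_{j\in J}$. Observability gives $\kappa>0$.

**Lemma 3 (Balanced schedules).** *For every nonempty $J$ and every $T$, there is a schedule on $J$ with $|\mathcal A_j|\ge\gamma_j\kappa T-K$ for all $j\in J$. If $J$ attains the minimum in (8), this schedule also satisfies $|\mathcal A_j|\le\gamma_j\kappa T+K$ for all $j\in J$.*

*Proof.* We combine the convex potential of semi-discrete optimal transport [16] with the greedy algorithm. For $a\in\mathbb R^J$ let
$$
\Phi(a)=\sum_{i=1}^q\int_0^1\max_B\sum_{j\in B}(a_j+s\log\rho_j)\,ds-\kappa\sum_{j\in J}\gamma_ja_j,
$$
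where $B$ runs over the subsets of $J$ for which $(d_{ij})_{j\in B}$ is a basis of $C_i\mathcal E_J$.

For all but finitely many $s$, the numbers $a_j+s\log\rho_j$ are distinct. The basis of maximum weight is then unique and is the greedy one [17]. It is thus the active set at time $sT$ for the schedule $\alpha_j=e^{a_jT}$. By dominated convergence, $\Phi$ is differentiable and
$$
\partial_j\Phi(a)=\mu_j(a)-\kappa\gamma_j,
$$
where $\mu_j(a)$ is the length of the set of $s\in[0,1]$ at which $j$ is active, summed over the sensors. Moreover $\big||\mathcal A_j|-\mu_j(a)T\big|\le K$.

We claim that $\Phi$ attains its minimum on the orthant $a\ge0$. Put $D=\log(\rho_k/\rho_1)$, and sort the numbers $0$ and $a_j$, $j\in J$. Suppose that two consecutive ones differ by more than $D$, and let $J'$ be the set of modes above this gap. These modes precede all others for every $s\in[0,1]$, so
$$
\sum_{j\in J'}\partial_j\Phi(a)=R(J')-\kappa\gamma(J')\ge0.
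$$
Lowering their coordinates together until the gap equals $D$ does not increase $\Phi$. The minimization can thus be restricted to the compact set $[0,kD]^J$, which proves the claim.

At a minimizer over the orthant all partial derivatives are nonnegative, that is, $\mu_j\ge\kappa\gamma_j$. Finally $\sum_{j\in J}\mu_j=R(J)$, so all these inequalities are equalities when $R(J)=\kappa\gamma(J)$. ∎

A schedule yields both a choice of weights and an attack. We begin with the weights.

**Lemma 4 (Weights from a schedule).** *Take a schedule on all modes. Let $V_{it}$ be any nonsingular matrix that maps the vectors $b_j(t)d_{ij}$, with $j$ active at $(i,t)$, to distinct canonical basis vectors. Let $\nu_{it}=\|V_{it}\cdot\|_1$ and $x=\sum_j\alpha_j\xi_j$ with $\xi_j\in\mathcal E_j$. If $|S|\le u$, and $|\mathcal A_j|\ge\gamma_ju$ for every $j$ with $\xi_j\ne0$, then*
$$
M(x,S)\ge\big(u-|S|-K\Delta(u)\big)\sum_j\|\xi_j\|_{(j)}.
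$$

*Proof.* By (3),
$$
C_iA^tx=\sum_j\ell_j(h_{ij}U_j^t\xi_j)\,b_j(t)d_{ij}.
$$
Using (6) for the inactive modes gives
$$
\Big|\nu_{it}(C_iA^tx)-\sum_{j\text{ active}}\varphi_{\xi_j}(h_{ij}U_j^t)\Big|\le K\eta_{it}\sum_j\|\xi_j\|_{(j)}.
$$
By (7), it follows that
$$
M(x,S)\ge\sum_j\big(M_j-K\|\xi_j\|_{(j)}\big),\qquad
M_j=\sum_{(i,t)\in\mathcal A_j}\pm\,\varphi_{\xi_j}(h_{ij}U_j^t),
$$
with the minus sign exactly on $S$.

By homogeneity, it suffices to bound $M_j$ when $\xi=\xi_j$ is a unit vector. We use $\varphi_\xi\ge\Lambda_\xi$ outside $S$ and $-\varphi_\xi\ge\Lambda_\xi-2\tau_\xi$ on $S$. With $N=|\mathcal A_j|$, the definition of $\Delta$ and (4) give
$$
M_j\ge2\tau_\xi(\beta_jN-|S|)-K\Delta(N)\ge\beta_jN-|S|-K\Delta(N).
$$
If $N\le2\gamma_ju$, then $\Delta(N)\le K\Delta(u)$ and $\beta_jN\ge u$. If $N>2\gamma_ju$, then Lemma 2 gives $\beta_jN-K\Delta(N)\ge\beta_jN/2-K\ge u-K$. In both cases $M_j\ge u-|S|-K\Delta(u)$. ∎

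The attack is a mixture over modes and phases. It does not depend on the penalty against which it is used.

**Lemma 5 (Attack from a schedule).** *Take a schedule on $J$, over any positive horizon, with $|\mathcal A_j|\le\gamma_ju$ for all $j\in J$. Put $x_{j,g}=\alpha_jg\xi_j^*$ for $g\in G_j$. There are numbers $s_{j,g}(i,t)\in[0,1]$, measurable in $g$, such that*
$$
\sum_{i,t}s_{j,g}(i,t)\le u+K\Delta(u)\qquad\text{for all }j,g, \tag{9}
$$
*and such that, for all norms $\nu_{it}$ and every reading,*
$$
P_{it}:=\sum_{j\in J}\int\big(2s_{j,g}(i,t)-1\big)\,\nu_{it}(C_iA^tx_{j,g})\,dg\ \ge0. \tag{10}
$$
*Moreover $P_{i0}=\sum_{j\in J}\nu_{i0}(\alpha_jd_{ij})$.*

*Proof.* If $t=0$ or $\eta_{it}\ge1$, set $s_{j,g}(i,t)=1$ for all $j$ and $g$. At the other readings set
$$
s_{j,g}(i,t)=
\begin{cases}
\eta_{it}+(1-\eta_{it})\,\sigma_j^*(h_{ij}U_j^tg)&\text{if $j$ is active},\\
0&\text{otherwise}.
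\end{cases}
$$
Then
$$
\sum_{i,t}s_{j,g}(i,t)\le q+\sum_{i,t}\eta_{it}+\sum_{(i,t)\in\mathcal A_j}\sigma_j^*(h_{ij}U_j^tg).
$$
By (5), (7) and the definition of $\Delta$, this is at most $\beta_j|\mathcal A_j|+K\Delta(u)$, which proves (9).

Fix a reading and put $N_j=\nu_{it}(b_j(t)d_{ij})$. By (3),
$$
\nu_{it}(C_iA^tx_{j,g})=N_j\,\varphi_j^*(h_{ij}U_j^tg).
$$
If $t=0$ or $\eta_{it}\ge1$, then $P_{it}=\sum_jN_j$. Otherwise, (5) and the invariance of the Haar measure give
$$
P_{it}=\eta_{it}\sum_{j\text{ active}}N_j-\sum_{l\text{ inactive}}N_l .
$$
This is nonnegative by (6) and the triangle inequality. ∎

We will use Lemma 5 through the following consequence.

> **(∗)** If (9) holds and $\sum_{i,t}P_{it}\ge0$, then $M(x,S)\le0$ for some $x\ne0$ and some $S$ with $|S|\le u+K\Delta(u)$.

Indeed, some pair $(j,g)$ must then satisfy $\sum_{i,t}(2s_{j,g}(i,t)-1)\nu_{it}(C_iA^tx_{j,g})\ge0$. Take $x=x_{j,g}$, and let $S$ consist of the $\lceil\sum_{i,t}s_{j,g}(i,t)\rceil$ readings at which $\nu_{it}(C_iA^tx)$ is largest. Replacing $s_{j,g}$ by the indicator of $S$ does not decrease the sum, and turns it into $-M(x,S)$.

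### B. Characterization of the optimal resilience

**Theorem 1 (Optimal number of outliers).** *Let $(A,C)$ be observable with $A$ invertible, let Assumption 1 hold, and let $\kappa$ be given by (8). Then for all $T\ge n$,*
$$
\kappa T-K\Delta(T)\le r_1(T)\le r_{\rm cvx}(T)\le\kappa T+K\Delta(T).
$$
*The error term is $o(T)$, and it is bounded if the eigenvalues of $A$ are real. The lower bound is attained by the weights of Lemmas 3 and 4, for every choice of $\lambda$ and $W_t$.*

*Proof.* Lemma 3, applied to the set of all modes, gives a schedule with $|\mathcal A_j|\ge\gamma_ju$ for all $j$, where $u=\kappa T-K$. We may assume $u\ge0$, since $r_1(T)\ge0$. For the weights of Lemma 4, $M(x,S)>0$ whenever $x\ne0$ and $|S|<u-K\Delta(u)$. Lemma 1(a) gives the lower bound.

Conversely, suppose that an estimator (2) tolerates $r\ge1$ outliers, and take the norms of Lemma 1(b). Apply Lemma 3 to a set $J$ that attains the minimum in (8). The resulting schedule satisfies the hypothesis of Lemma 5 with $u=\kappa T+K$. By (10) and (∗), $M(x,S)\le0$ for some $x\neq0$ and $|S|\le\kappa T+K\Delta(T)$. Lemma 1(b) forces $r\le|S|$. ∎

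The theorem gives an exact form to the intuition in [1] that better observability allows more outliers. A set $J$ of modes needs $\gamma(J)$ scalar measurements per outlier, the sensors supply $R(J)$ of them per time step, and the worst served set determines the rate. The sizes of the sensor gains and the distances between the moduli affect only the error term. Huber penalties, sums of Euclidean norms and asymmetric convex penalties cannot improve the rate.

For a generic system, $\kappa$ can be read from the zero pattern of $C$ in modal coordinates.

**Corollary 1.** *In case (G), let $N(J)$ be the set of sensors that do not vanish on $\mathcal E_J$. Let $n_r(J)$ and $n_c(J)$ be the numbers of real poles and of complex pairs in $J$. Then*
$$
\lim_{T\to\infty}\frac{r_1(T)}T=\lim_{T\to\infty}\frac{r_{\rm cvx}(T)}T=\min_{J\neq\emptyset}\frac{|N(J)|}{2n_r(J)+3n_c(J)}.
$$
*In case (R), both $r_1(T)$ and $r_{\rm cvx}(T)$ equal $T\min_{J\ne\emptyset}R(J)/(2|J|)+O(1)$.*

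*Proof.* Insert the costs 2 and 3 into (8). For scalar sensors, $R(J)=|N(J)|$. ∎

For a single output and $n$ distinct positive poles, any $n$ exact readings determine $x_0$, by Descartes' rule of signs. Without dense noise, exhaustive search therefore corrects $\lfloor(T-n)/2\rfloor$ outliers. The best estimator of the form (2) tolerates $T/(2n)+O(1)$, so it loses asymptotically a factor of exactly $n$.

### C. Weights of limited range

The weights of Theorem 1 vary exponentially in time. We now determine how much of this variation is needed.

Suppose that the sensors are scalar and that each sees every mode, so that all $d_{ij}$ are nonzero. This is automatic in case (S), and holds for almost every $C$ in case (G). For $\Omega\ge1$, let $r_1(T,\Omega)$ be the largest number of outliers tolerated with penalties $\psi_{it}(e)=\omega_{it}|e|$ such that $1/\Omega\le\omega_{it}\le1$. Put
$$
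\Gamma=\sum_j\gamma_j,\qquad
H_-=\sum_{\rho_j<1}\gamma_j\log\frac1{\rho_j},\qquad
H_+=\sum_{\rho_j>1}\gamma_j\log\rho_j,\qquad H=\max(H_-,H_+).
$$

**Theorem 2 (Range of the weights).** *In addition to the hypotheses of Theorem 1, assume that the sensors are scalar, that all $d_{ij}\ne0$ and that $H>0$. Then for all $T\ge n$ and $\Omega\ge1$,*
$$
|r_1(T,\Omega)-u|\le K\Delta(u),\qquad\text{where }\ u=q\min\Big\{\frac T\Gamma,\ \frac{\log\Omega}H\Big\}.
$$

*Proof.* In any schedule, the only active mode at a reading is now the first one in the order. Let $K_0\ge1$ be a sufficiently large constant depending only on the system.

*Lower bound.* Put $v=u/q-K_0$. We may assume $v\ge1$, since otherwise $u$ is bounded and the claim is trivial.

If 1 is not among the moduli, adjoin an auxiliary state with eigenvalue 1, seen by every sensor with gain 1. It is not counted in $\Gamma$, and we evaluate margins only at vectors whose auxiliary component is zero. These are margins of the original system.

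Divide $[0,T]$ into consecutive windows, one for each mode, in order of increasing modulus. Give each mode with $\rho_j\ne1$ the length $\gamma_jv$, and give the rest to the mode of modulus 1. Since $\Gamma v\le T$, every mode of the original system receives a length of at least $\gamma_jv$.

Choose the schedule in which $b_j\equiv1$ for the mode of modulus 1, and consecutive $b_j$ cross at the common endpoint of their windows. Then $b=\max_jb_j$ equals $b_j$ on window $j$, and $1\le b\le e^{Hv}$ on $[0,T]$. With $\underline d=\min_{i,j}|d_{ij}|$, define
$$
\omega_{it}=\frac{\underline d}{|d_{ij}|\,b(t)},\qquad j\text{ active at time }t. \tag{11}
$$
Since $e^{Hv}\le\Omega e^{-HK_0}$, these weights lie in $[1/\Omega,1]$ when $K_0$ is large. Up to the factor $\underline d$, they give the norms of Lemma 4. Every original mode satisfies $|\mathcal A_j|\ge\gamma_jq(v-1)$. Lemmas 4 and 1(a) give the lower bound.

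*Upper bound.* Here $\kappa=q/\Gamma$, so Theorem 1 settles the case $u=qT/\Gamma$. Suppose that $u=q\log\Omega/H$, and fix admissible weights. By Lemma 1(b), it suffices to find $x\ne0$ and $|S|\le u+K\Delta(u)$ with $M(x,S)\le0$. Reversing time in the margin replaces $A$ by $A^{-1}$. This preserves the costs and $\Delta$, and exchanges $H_-$ and $H_+$. We may therefore assume $H=H_-$.

Let $J=\{1,\dots,m\}$ be the set of modes with $\rho_j<1$. This time put
$$
v=\frac{\log\Omega+K_0}{H},\qquad t_j=(\gamma_1+\dots+\gamma_j)v.
$$
Take the schedule on $J$ with $\alpha_1=1$ and $b_j(t_j)=b_{j+1}(t_j)$ for $j<m$. Then
$$
b_m(t_m)=e^{-Hv}=e^{-K_0}/\Omega .
$$
On the horizon $L=\min(T,\lceil t_m\rceil)$ we have $|\mathcal A_j|\le\gamma_jq(v+1)\le\gamma_j(u+K)$. Apply Lemma 5 on this horizon. For $t\ge L$, put $s_{j,g}(i,t)=0$ and define $P_{it}$ by the formula in (10). The bound (9) is unchanged.

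All $P_{it}$ with $t<L$ are nonnegative, and $P_{1,0}\ge|d_{11}|/\Omega$. For $L\le t<T$ and $j\in J$, we have $b_j(t)\le b_m(t_m)\rho_m^{\,t-t_m}$. Since $\omega_{it}\le1$,
$$
\sum_{i}\sum_{L\le t<T}P_{it}\ge-\frac{\sum_{i,j}|d_{ij}|}{1-\rho_m}\cdot\frac{e^{-K_0}}\Omega .
$$
For large $K_0$ the total $\sum_{i,t}P_{it}$ is therefore nonnegative, and (∗) concludes the proof. ∎

Taking $\Omega=1$ shows that, for these systems, the unweighted estimator tolerates only a bounded number of outliers however long the record is. For stable real poles of distinct moduli, $\Gamma=2n$ and $H=2\log(1/|\det A|)$, which gives the formula in the abstract.

Graded weights can amplify dense noise. For a stable system, the next result confines this effect to the initial stretch on which the weights increase.

**Corollary 2.** *Under the hypotheses of Theorem 2, let $A$ have spectral radius $\rho<1$, let $W_t=I$, and use the weights (11). Suppose that $\|w_t\|\le\varepsilon$ for all $t$, and that $|f_{it}|\le\varepsilon$ at all but at most $u-K\Delta(u)$ readings. Then every $\hat X\in\Psi(Y)$ satisfies*
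$$
\|\hat x_t-x_t\|\le K\,b(t)\,(\varepsilon+1/\lambda),\qquad 0\le t<T.
$$
*Here $b(t)\le\Omega$ for all $t$, and $b(t)=1$ for $t\ge\Gamma u/q-1$, in particular for $t=T-1$.*

*Proof.* Let $t_*=\Gamma v$ with $v=u/q-K_0$, as in the construction of (11). Then $b(t)=1$ for $t\ge t_*$, and $t_*\le\Gamma u/q-1\le T-1$.

Parametrize a trajectory by its initial state and its increments $z_{t+1}-Az_t$. Since $\omega_{it}\le1$ and $\sum_s\|A^s\|<\infty$, the measurement term of $F$ is $K$-Lipschitz in each increment. Optimality gives $2\lambda\|\hat x_{t+1}-A\hat x_t\|\le K$. Hence $e_t=\hat x_t-x_t$ has the form
$$
e_t=A^te_0+\zeta_t,\qquad\|\zeta_t\|\le K(\varepsilon+1/\lambda).
$$

Let $S$ consist of the outliers and of all readings with $t\ge t_*$. Replacing $\hat x_0$ by $x_0$ while keeping the increments cannot lower $F$. By the triangle inequality,
$$
M(e_0,S)\le2\sum_{(i,t)\notin S}\omega_{it}|f_{it}-C_i\zeta_t|\le K(\varepsilon+1/\lambda),
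$$
where we used $\omega_{it}\le\rho^{\,t_*-t}$ for $t<t_*$.

Write $e_0=\sum_j\alpha_j\xi_j$. For $t\ge t_*$ the original modes satisfy $b_j(t)\le\rho^{\,t-t_*}$, so including the late readings in $S$ lowers the margin by at most $K\sum_j\|\xi_j\|_{(j)}$. If the constant in the hypothesis is large enough, Lemma 4 therefore gives $M(e_0,S)\ge\sum_j\|\xi_j\|_{(j)}$. The result follows from $\|A^te_0\|\le Kb(t)\sum_j\|\xi_j\|_{(j)}$ and $b\ge1$. ∎

Some exponential loss at the start is unavoidable for any estimator. With $r$ outliers, the record $Y=0$ is compatible both with $x_0=0$ and with an initial state in $\mathcal E_1$ of norm $\varepsilon\rho_1^{-\lfloor r/q\rfloor}/K$. We do not claim that the exponent in Corollary 2 is optimal.

## IV. Examples

Consider the system simulated in [1],
$$
A=\begin{pmatrix}-0.11&-0.34\\-0.34&0.46\end{pmatrix},\qquad C=\begin{pmatrix}1.4&-0.94\end{pmatrix}.
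$$
Its eigenvalues are approximately $-0.269$ and $0.619$. Along the first eigenvector, the reading at time zero carries more than 73% of $\sum_t|CA^tx|$. By Lemma 1(b), the unweighted estimator does not tolerate even one outlier, for any $T$ and $\lambda$. This is consistent with the simulations in [1], which use finite amplitudes and random locations.

Theorem 1 gives the optimum $T/4+O(1)$. For $T=2N$, the construction can be checked directly. Take
$$
\omega_t=\min\big(\rho_1^{\,N-1/2-t},\ \rho_2^{\,N-1/2-t}\big),\qquad\vartheta=\rho_1/\rho_2\approx0.434 .
$$
In suitably scaled modal coordinates, the weighted output is $\pm\xi_1+\vartheta^{N-1/2-t}\xi_2$ for $t<N$, and $\xi_2\pm\vartheta^{\,t-N+1/2}\xi_1$ for $t\ge N$. Since $\sqrt\vartheta/(1-\vartheta)<1.2$,
$$
M(x,S)\ge(N-2|S|-1.2)\,(|\xi_1|+|\xi_2|).
$$
These weights thus tolerate $\lfloor T/4\rfloor-1$ outliers. By Theorem 2, the range of weights needed for $r$ outliers is of order $|\det A|^{-2r}\approx36.2^{\,r}$. For this strongly damped system, numerical precision will limit the resilience long before the horizon does.

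As a second example, take a generic system with two real poles, one complex pair and three scalar sensors. Suppose that the first sensor sees all modes, while the other two see only the pair. The two real poles form the bottleneck, and $\kappa=1/4$. If the second sensor is changed so that it also sees one real pole, the bottleneck becomes the set of all modes, and $\kappa=3/7$. This is the largest rate available with three scalar sensors.

Finally, take $n$ real nonzero poles of distinct moduli and one vector sensor of dimension $p\le n$. Suppose that any $p$ of the vectors $d_{1j}$ are independent. Then $R(J)=\min(p,|J|)$, so the best matrix weights tolerate $pT/(2n)+O(1)$ entirely corrupted time instants.

## V. Conclusion

We determined how many outliers the estimator of [1] tolerates under optimal weights, for observable systems with invertible dynamics that satisfy Assumption 1. This includes almost every system with scalar sensors. The rate is the smallest ratio between the measurements available to a set of modes and the cost of that set, and no convex coercive penalty applied reading by reading improves it. For scalar sensors that each see every mode, we also found the range of weights required. The results do not cover Jordan blocks, vector sensors that see both dimensions of a complex pair, or weights that mix different readings.

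## Appendix: Proof of Lemma 1

(a) Let $S$ be the set of outliers, $e_t=\hat x_t-x_t$ and $\delta_t=e_{t+1}-Ae_t$. As in [1], the inequality $F(\hat X)\le F(X)$ and the triangle inequality give
$$
\frac\lambda2\sum_t\|W_t\delta_t\|^2+\sum_{S^c}\nu_{it}(C_ie_t)-\sum_S\nu_{it}(C_ie_t)
\le2\lambda\sum_t\|W_tw_t\|^2+2\sum_{S^c}\nu_{it}(f_{it}).
$$
The right side is bounded in terms of $\varepsilon$. Since $e_t-A^te_0$ is linear in $\delta=(\delta_t)$, the left side is at least
$$
c_1\|\delta\|^2-c_2\|\delta\|+M(e_0,S).
$$
By compactness, $M(e_0,S)\ge c_3\|e_0\|$ for all $|S|\le r$. The positive constants $c_1,c_2,c_3$ may depend on $T$ and on the estimator, but not on the noise or on $x_0$. Hence $\delta$ and $e_0$ are bounded, and so is the whole error.

(b) For a finite convex function $\psi$, the recession function is
$$
\psi^\infty(o)=\lim_{L\to\infty}\frac{\psi(\zeta+Lo)-\psi(\zeta)}L .
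$$
The quotient is nondecreasing in $L$, and its limit, possibly $+\infty$, does not depend on $\zeta$. The function $\psi^\infty$ is sublinear, and it is positive away from zero when $\psi$ is coercive [18, Sec. 8].

Fix $x$ and $S$ with $|S|\le r$, and put $o_{it}=C_iA^tx$. Let the true trajectory be zero, and let $f_{it}=m\,o_{it}$ on $S$ and $f_{it}=0$ elsewhere. Choose a minimizer $\hat X^m$ for each positive integer $m$. These minimizers are bounded, so along a subsequence $\zeta_{it}^m=-C_i\hat x_t^m$ converges to some $\zeta_{it}$.

Adding the trajectory $(A^tx)_t$ to $\hat X^m$ leaves the process penalty unchanged and cannot lower $F$. Omitting the indices $(i,t)$, we obtain
$$
\sum_S\big[\psi(\zeta^m+mo)-\psi(\zeta^m+(m-1)o)\big]\le\sum_{S^c}\big[\psi(\zeta^m-o)-\psi(\zeta^m)\big].
$$
For $m\ge L+1$, convexity bounds each bracket on the left from below by $[\psi(\zeta^m+Lo)-\psi(\zeta^m)]/L$. Letting $m\to\infty$ along the subsequence, and then $L\to\infty$, gives
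$$
\sum_S\psi^\infty(o)\le\sum_{S^c}\big[\psi(\zeta-o)-\psi(\zeta)\big]\le\sum_{S^c}\psi^\infty(-o). \tag{12}
$$
The middle term is finite. Taking for $S$ a single reading, and using the invertibility of $A$, we see that $\psi_{it}^\infty$ is finite on the range of $C_i$. Therefore
$$
\nu_{it}(o)=\tfrac12\big(\psi_{it}^\infty(o)+\psi_{it}^\infty(-o)\big)
$$
is a norm on that range, equal to $\psi_{it}$ if $\psi_{it}$ is a norm. Adding (12) for $x$ and for $-x$ gives $M(x,S)\ge0$ whenever $|S|\le r$.

Finally, suppose that $M(x,S)=0$ with $x\ne0$ and $|S|\le r-1$. The two sums in the margin are then equal, and they are positive by observability. Moving one reading with a nonzero term from $S^c$ into $S$ makes the margin negative, a contradiction. ∎

## References

[1] A. Kircher, L. Bako, E. Blanco, M. Benallouch. Resilient state estimation for discrete-time linear systems. arXiv:1906.01630, 2019.

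[2] A. Kircher, L. Bako, E. Blanco, M. Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714.

[3] A. Y. Aravkin, B. M. Bell, J. V. Burke, G. Pillonetto. An $\ell_1$-Laplace robust Kalman smoother. *IEEE Trans. Automat. Control* 56, 2011.

[4] X. He, J. Jurečková, R. Koenker, S. Portnoy. Tail behavior of regression estimators and their breakdown points. *Econometrica* 58, 1990.

[5] S. P. Ellis, S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* 87, 1992.

[6] H. Fawzi, P. Tabuada, S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control* 59, 2014.

[7] I. Mizera, C. H. Müller. Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* 27, 1999.

[8] D. Han, Y. Mo, L. Xie. Convex optimization based state estimation against sparse integrity attacks. *IEEE Trans. Automat. Control* 64, 2019.

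[9] A. Giloni, B. Sengupta, J. S. Simonoff. A mathematical programming approach for improving the robustness of LAD regression. Working paper, New York University, 2004.

[10] Y. Zheng, O. M. Anubi. Attack-resilient weighted $\ell_1$ observer with prior pruning. arXiv:2104.03580, 2021.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[12] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021.

[13] Y. Benyamini, A. Kroó, A. Pinkus. $L^1$-approximation and finding solutions with small support. *Constr. Approx.* 36, 2012.

[14] Yu. V. Malykhin, K. S. Ryutin. Concentration of the $L_1$-norm of trigonometric polynomials and entire functions. *Sb. Math.* 205, 2014.

[15] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

[16] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

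[17] J. Edmonds. Matroids and the greedy algorithm. *Math. Programming* 1, 1971.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
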